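# How Many Drafts Does a Position Auction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the position auctions of Balseiro et al. for AI-generated content, the auctioneer orders the passages after seeing the bids, and a language model then writes the text. We ask how many orders, or *drafts*, must be prepared if the text is written before the bids arrive. We answer this for the cascade model with $m$ positions and at most $K$ ads, in the worst case over values and click-through rates.

Keeping a fixed fraction $\alpha$ of the optimal welfare takes $e^{(R(\alpha)+o(1))K}$ drafts as $K\to\infty$, up to a factor $\ln m$. The exponent $R$ is a convex function given by a variational formula, and it has a threshold at the Hill–Kertz constant $\kappa\approx0.745$. For fixed $\alpha<\kappa$, $O(\log m)$ drafts suffice for every $K$. For $\alpha>\kappa$, the number is exponential in $K$, with $R(\alpha)=\Theta((\alpha-\kappa)^2)$ near the threshold. Near optimality, $R(1-\varepsilon)=\frac12\ln\frac{\pi}{4e\varepsilon}+o(1)$. Incentives require no extra drafts: the same drafts simulate any auction with all expected clicks and payments multiplied by exactly $\alpha$.

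## 1 Introduction

A search page comes with a fixed list of ad slots, whereas a generated answer can be arranged in many ways. Balseiro et al. [2025] build this freedom into position auctions. Their auctioneer matches advertisers to passages and also chooses the order of the passages. Under the cascade model the reader stops at the first click, so the most valuable ad should come first. A hiking guide opens with boots if the shoe store bids most, and with lodging if the hotel does.

This places text generation after the auction. A platform may prefer to write its answer to a popular query in advance, so that it can review the text once and serve it many times. It could keep several drafts, each with the passages in a different order. The auction would then pick a draft and decide which ads to insert.

One draft guarantees half of the optimal welfare, and no more in general [J. Liu et al. 2026]. All $m!$ drafts lose nothing. We study the range between these extremes:

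> *How many drafts are needed to guarantee a fraction $\alpha$ of the welfare that free reordering achieves?*

### 1.1 Our Contribution

Let $N_\alpha(m,K)$ be this number, defined formally in Section 2.

**Reduction from Mechanism Design.** In Section 3, we show that a set of drafts guarantees the fraction $\alpha$ exactly when it can simulate every auction at scale $\alpha$ (Theorem 3.1). The simulation preserves truthfulness in expectation and individual rationality, and multiplies welfare and revenue by $\alpha$. Its overhead is polynomial in the input size and the number of drafts. We do not give a new algorithm for choosing the matching.

**The Number of Drafts.** In Section 4, we define a convex function $R$ and prove that for each fixed $\alpha\in(0,1)$,
$$e^{(R(\alpha)-o(1))K}\le N_\alpha(m,K)\le e^{(R(\alpha)+o(1))K}\ln m$$
as $K\to\infty$ (Theorem 4.1). Thus $R(\alpha)$ is the amount of information per ad that the choice of order must carry.

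**A Threshold at 0.745.** In Section 5, we show that $R$ vanishes precisely up to the Hill–Kertz constant $\kappa$ (Theorem 5.1). For $K=m$, the number of drafts jumps from $O(\log m)$ to $e^{\Omega(m)}$ as the fixed target $\alpha$ crosses $\kappa$. In particular, polynomially many drafts guarantee asymptotically no more than logarithmically many can approach. At $\alpha=\kappa$ itself we prove only the bound $e^{o(K)}\ln m$.

**Nearly Optimal Welfare.** In Section 6, we find the sharp asymptotics of $R$ near 1 (Theorem 6.1). For $K=m$, losing only a fraction $\varepsilon$ takes
$$\left(\frac{\pi+o(1)}{4e\,\varepsilon}\right)^{m/2}$$
drafts, where first $m\to\infty$ and then $\varepsilon\to0$.

### 1.2 Related Work

*Cascade auctions.* Kempe and Mahdian [2008] and Aggarwal et al. [2008] studied auctions under the cascade model. Balseiro et al. [2025] allow a separate click-through rate for each advertiser and position. Jiang et al. [2026] and J. Liu et al. [2026] give efficient truthful-in-expectation 2-approximations for that model. The latter use one order fixed before bidding and show that the factor 2 is then optimal.

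*Prophet inequalities with few orders.* Choosing which ads to omit from a fixed order is an optimal stopping problem whose variables each have one nonzero value. The closest earlier question is that of Arsenis et al. [2021], who let a gambler choose from a prescribed set of orders. With a single threshold they obtain $0.618$ from two orders and $1-1/e-\varepsilon$ from $O_\varepsilon(\log m)$ orders. Ma et al. [2025] obtain $0.622$ from two orders. Those bounds hold for arbitrary distributions. For the variables that arise in the auction, we raise the guarantee of $O_\varepsilon(\log m)$ orders to $\kappa-\varepsilon$, prove that $\kappa$ is optimal, and determine the exponential cost of going higher.

The constant $\kappa$ is the tight ratio of the i.i.d. prophet inequality [Hill and Kertz 1982; Kertz 1986; Correa et al. 2021]. It was recently shown to be the tight ratio for arbitrary distributions under free ordering as well [Peng and Tang 2026]. In our problem free ordering gives ratio 1, and $\kappa$ marks the point where the number of orders becomes exponential.

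*Rate–distortion theory.* Our covering and entropy arguments follow the proof of the rate–distortion theorem [Cover and Thomas 2006], and Section 6 uses companding [Bennett 1948]. Wang et al. [2015] study lossy compression of permutations under fixed metrics. Here the distortion depends on adversarial values and click-through rates, and omitting ads is free. Blumrosen et al. [2007] limit the messages that bidders send, whereas we limit the orders available to the auctioneer.

## 2 Model

We use the cascade model of Balseiro et al. There are $n$ advertisers and $m\ge2$ positions. Advertiser $i$ has value $v_i\ge0$ per click and standalone click-through rate $p_{ij}\in[0,1]$ in position $j$. These rates do not depend on the order. An allocation $\mathbf x$ is a matching with at most $K\le m$ edges.

The user reads the positions in an order $\sigma$, clicks each ad reached independently with its standalone rate, and leaves after the first click. We write $\pi_i(\mathbf x,\sigma)$ for the resulting click probability of advertiser $i$. The welfare is $\sum_iv_i\pi_i(\mathbf x,\sigma)$.

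A mechanism maps bids to expected payments and a lottery over pairs $(\mathbf x,\sigma)$. Dominant-strategy incentive compatibility (IC) and individual rationality (IR) refer to expected quasi-linear utility.

### 2.1 Catalogs

A *catalog* $\mathcal C$ is a set of orders. It is *$\alpha$-sufficient* if for all $n$, $p$ and $v$,
$$\max_{\mathbf x,\ \sigma\in\mathcal C}\ \sum_iv_i\pi_i(\mathbf x,\sigma)\ \ge\ \alpha\max_{\mathbf x,\ \sigma}\ \sum_iv_i\pi_i(\mathbf x,\sigma).$$
The least size of an $\alpha$-sufficient catalog is $N_\alpha(m,K)$.

### 2.2 Slates

A *slate* is a set of at most $K$ positions, each holding one ad with value $v_j$ and click-through rate $p_j$. Let $W(\sigma)$ be the largest welfare from showing a subset of these ads in order $\sigma$. Let $\mathrm{OPT}=\mathbb E\max_jv_jB_j$, where the $B_j$ are independent Bernoulli variables with means $p_j$. Then $W(\sigma)\le\mathrm{OPT}$, with equality when $\sigma$ sorts by decreasing value.

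A catalog is $\alpha$-sufficient if and only if $\max_{\sigma\in\mathcal C}W(\sigma)\ge\alpha\,\mathrm{OPT}$ for every slate. For one direction, use the slate of an optimal matching. For the other, give each ad click-through rate zero outside its own position.

The *hazard* of ad $j$ is $-\ln(1-p_j)$. Lay the ads along $[0,\infty)$ in decreasing order of value, giving each an interval whose length is its hazard. We call the points $u$ of this half-line *ranks*. Let $v(u)$ be the value of the ad covering $u$, or zero if there is none. Then
$$\mathrm{OPT}=\int_0^\infty v(u)e^{-u}\,du .$$

## 3 Reduction from Mechanism Design Problems

**Theorem 3.1.** *A catalog $\mathcal C$ is $\alpha$-sufficient if and only if every mechanism can be replaced by one that uses only orders in $\mathcal C$ and, at every bid profile, multiplies each advertiser's expected clicks and payment by exactly $\alpha$. The replacement preserves IC and IR. For rational $p$ and $\alpha$, its overhead is polynomial in the input size and $|\mathcal C|$.*

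The proof combines click thinning [J. Liu et al. 2026, Lemma 4.1] with a separation argument in the style of Lavi and Swamy [2011] and Lee and Singla [2018].

**Lemma 3.2.** *Let $\mathcal C$ be $\alpha$-sufficient. For every $(\mathbf x,\sigma)$ there is a lottery over pairs $(\mathbf x',\sigma')$, with $\mathbf x'\subseteq\mathbf x$ and $\sigma'\in\mathcal C$, whose expected click vector is $\alpha\,\pi(\mathbf x,\sigma)$.*

*Proof.* Let $P$ be the convex hull of the vectors $\pi(\mathbf x',\sigma')$. We first show that $P$ is downward closed in the nonnegative orthant. Take $z=\pi(\mathbf x',\sigma')$ and $0\le z'\le z$, and let $p_i$ be the standalone rate of ad $i$ in $\mathbf x'$. Drop the ads with $z'_i=0$. Keep each other ad independently with probability
$$\frac{z'_i}{p_i\big(1-\sum_{l\text{ before }i}z'_l\big)} .$$
This is at most 1 because $z_i=p_i(1-\sum_{l\text{ before }i}z_l)$. By induction along $\sigma'$, the expected click vector is $z'$. Scaling coordinatewise extends the conclusion to convex combinations.

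Suppose $\alpha\,\pi(\mathbf x,\sigma)\notin P$. Then some $v$ satisfies $\alpha\langle v,\pi(\mathbf x,\sigma)\rangle>\max_{z\in P}\langle v,z\rangle$. By downward closure, this remains true when the negative entries of $v$ are set to zero. The slate given by $\mathbf x$ and $v$ then contradicts $\alpha$-sufficiency. ∎

*Proof of Theorem 3.1.* Run the given mechanism, apply Lemma 3.2 to its outcome, and multiply the payments by $\alpha$. Every expected utility is multiplied by $\alpha$, so IC and IR are preserved. Conversely, simulating a welfare-maximizing mechanism shows that $\mathcal C$ is $\alpha$-sufficient.

A linear function can be maximized over $P$ by running the backward recursion $w\leftarrow w+p_i(v_i-w)^+$ from $w=0$ on each order in $\mathcal C$. Given such an optimizer, a rational point of a rational polytope can be decomposed into vertices in polynomial time [Grötschel et al. 1988]. This computes the lottery. ∎

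## 4 The Number of Drafts

This section proves the following theorem, with $R$ as in Definition 4.2.

**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. For all sufficiently large $K$ and all $m\ge K$,*
$$e^{(R(\alpha)-\varepsilon)K}\le N_\alpha(m,K)\le e^{(R(\alpha)+\varepsilon)K}\ln m .$$

Section 4.1 defines $R$ through randomized placement rules, which we call plans. Section 4.2 turns a plan into a catalog, and Section 4.3 does the reverse. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy.

### 4.1 Plans

A plan sends rank $u$ to block $t$ of the text with probability $Q_u(t)$. With probability $a_u(t)$, the rank is both sent there and shown.

**Definition 4.2.** A *plan* has blocks $1,\dots,T$ and a positive probability vector $\nu$ on them. For each $u\ge0$ it has a probability vector $Q_u$ and a vector $0\le a_u\le Q_u$, both measurable in $u$. We require $a_u=0$ beyond some finite rank $\Lambda$. Put
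$$L_t=\sum_{s\le t}\int_0^\infty a_u(s)\,du,\qquad y(u)=\sum_ta_u(t)e^{-L_t}.$$
The *ratio* and the *rate* of the plan are, respectively,
$$\inf_{U>0}\frac{\int_0^Uy(u)\,du}{1-e^{-U}}\qquad\text{and}\qquad\sup_u\mathrm{KL}(Q_u\|\nu).$$
Let $R(\alpha)$ be the infimum of the rates of plans with ratio at least $\alpha$.

A nonincreasing function $v\ge0$ is a mixture of indicators of initial intervals. So a plan of ratio at least $\alpha$ satisfies
$$\int v(u)y(u)\,du\ \ge\ \alpha\int v(u)e^{-u}\,du. \tag{1}$$

**Lemma 4.3.** *$R$ is finite, nondecreasing and convex on $(0,1)$, and hence continuous there.*

*Proof.* Monotonicity is immediate. For finiteness, cut $[0,\Lambda]$ into intervals of length $\delta$ and show each in its own block, in order. The rate is finite, and the ratio is at least $e^{-\delta}(1-e^{-\Lambda})$.

For convexity, take two plans and merge their lists of blocks in increasing order of $L_t$, keeping the order within each list. Multiply $\nu,Q,a$ by $\mu$ on the first list and by $1-\mu$ on the second. A block with old value $L_t$ has new value at most $\mu L_t+(1-\mu)L_t=L_t$. Hence the new $y$ is at least the weighted average of the old ones. Each new relative entropy equals the weighted average of the old ones. ∎

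A *continuous plan* replaces blocks by times $t\in[0,1]$, takes $\nu$ uniform, and has densities $0\le a_u\le Q_u$. No bound $\Lambda$ is required. Its ratio and rate are defined as above, with
$$L(t)=\int_0^t\!\int_0^\infty a_u(s)\,du\,ds\in[0,\infty],\qquad y(u)=\int_0^1a_u(t)e^{-L(t)}\,dt .$$

**Lemma 4.4.** *Every plan gives a continuous plan with the same rate, no smaller ratio, and $L(1)<\infty$. Every continuous plan gives plans with no larger rate and arbitrarily small loss in ratio.*

*Proof.* For the first claim, spread block $t$ over an interval of length $\nu(t)$. For the second, set $a_u=0$ for $u>\Lambda$, which makes $L$ finite and continuous. Then cut $[0,1]$ into blocks on which $L$ grows by at most $\delta$. The ratio retains a factor $e^{-\delta}(1-e^{-\Lambda})$, and grouping outcomes cannot increase relative entropy. ∎

By continuity of $R$, either kind of plan can be used to bound it.

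### 4.2 From Plans to Catalogs

Fix a plan with ratio at least $\alpha$ and rate $\theta$. For $h\in[T]^m$, let $\sigma_h$ list the positions by increasing $h_j$, breaking ties by index.

An ad covers a whole interval of ranks but must be placed in one block. The next lemma handles this. It draws on arrival-time design [Peng and Tang 2022] and on the splitting of variables into Poisson pieces [Harb 2025].

**Lemma 4.5.** *For every slate there are numbers $\lambda_j\ge0$ with $\sum_j\lambda_j\le\Lambda$, and distributions $P_j,\bar Q_j$ on blocks, such that:*

1. *$\mathrm{KL}(\bar Q_j\|\nu)\le\theta$, and $\bar Q_j=\nu$ for positions outside the slate;*
2. *$P_j\le(1+\lambda_j)\bar Q_j$;*
3. *$\mathbb E\,W(\sigma_h)\ge\alpha\,\mathrm{OPT}$ when $h$ is drawn from $P=\prod_jP_j$.*

*Proof.* Let $I_j$ be the part of ad $j$'s interval inside $[0,\Lambda]$, and let $\lambda_j$ be its length. For positions with $\lambda_j=0$, set $P_j=\bar Q_j=\nu$ and show nothing. Otherwise let $\bar Q_j$ be the average of $Q_u$ over $I_j$. Convexity of relative entropy gives claim 1.

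Define
$$\lambda_{jt}=\int_{I_j}a_u(t)\,du,\qquad b_{jt}=e^{-\sum_{s\le t}\lambda_{js}},\qquad q_j(t)=b_{j,t-1}-b_{jt}.$$
Then $\lambda_{jt}b_{jt}\le q_j(t)\le\lambda_{jt}\le\lambda_j\bar Q_j(t)$. The vector $q_j/(1-e^{-\lambda_j})$ has sum at most 1. It is bounded by $(1+\lambda_j)\bar Q_j$, since $\lambda/(1-e^{-\lambda})\le1+\lambda$. Choose a probability vector $P_j$ between these two vectors. This gives claim 2.

Put $f_j=q_j/P_j$, with $0/0=0$. Then $f_j\le1-e^{-\lambda_j}\le p_j$. Given $h$, show ad $j$ independently with probability $f_j(h_j)/p_j$. The best subset does at least as well as this random one, so
$$W(\sigma_h)\ \ge\ g(h):=\sum_jv_jf_j(h_j)\prod_{i\ne j}\big(1-f_i(h_i)\mathbf 1[h_i\le h_j]\big). \tag{2}$$
By independence, the bound $\prod_ib_{it}\ge e^{-L_t}$, and (1),
$$\mathbb E_Pg=\sum_{j,t}v_jq_j(t)\prod_{i\ne j}b_{it}\ \ge\ \sum_{j,t}v_j\lambda_{jt}e^{-L_t}=\int vy\ \ge\ \alpha\,\mathrm{OPT}. \tag{3}$$
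This gives claim 3. ∎

**Lemma 4.6.** *For every $\varepsilon\in(0,\alpha/2)$ there is an $(\alpha-2\varepsilon)$-sufficient catalog of size at most $e^{\theta K+O(\sqrt K)}\ln m$. The constant depends only on the plan and $\varepsilon$.*

*Proof.* Fix a slate, scaled so that $\mathrm{OPT}=1$. Let $G=\{h:W(\sigma_h)\ge\alpha-\varepsilon\}$. Since $W\le1$, Lemma 4.5 gives $P(G)\ge\varepsilon$. With $\bar Q=\prod_j\bar Q_j$ we have $P\le e^\Lambda\bar Q$, so $\bar Q(G)\ge\varepsilon e^{-\Lambda}$.

Under $\bar Q$, the quantity $\ln(\bar Q(h)/\nu^m(h))$ is a sum of at most $K$ nonzero independent terms. Each has mean at most $\theta$ and variance bounded in terms of $\nu$. By Chebyshev's inequality, the sum is at most $\theta K+O(\sqrt K)$ outside an event of probability $\varepsilon e^{-\Lambda}/2$. Therefore
$$\nu^m(G)\ \ge\ \eta:=e^{-\theta K-O(\sqrt K)}.$$

It remains to handle all slates at once. A scaled slate is described by $K$ positions and the numbers $p_j,\ v_jp_j\in[0,1]$. The welfare of any display is a sum of at most $K$ products, each with at most $K$ factors of the form $v_jp_j$ or $1-p_j$. Changing each number by at most $\varepsilon/K^2$ thus changes every $W(\sigma)$ by at most $\varepsilon$.

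Take a grid of this mesh, and choose one scaled slate in each cell that contains one. There are at most $m^K\lceil K^2/\varepsilon\rceil^{2K}=e^{O(K\ln m)}$ representatives. A sample of $r$ vectors from $\nu^m$ misses a given representative's set $G$ with probability at most $e^{-r\eta}$. So some sample of size $O(K\ln m)/\eta$ meets all these sets. Its orders form the catalog. ∎

At rate zero, the dependence on $K$ can be removed. The proof is in Appendix A.

**Lemma 4.7.** *If $\theta=0$, then for every $\varepsilon\in(0,\alpha)$ there is an $(\alpha-\varepsilon)$-sufficient catalog of size $O(\ln m)$. The constant depends only on the plan and $\varepsilon$.*

### 4.3 From Catalogs to Plans

Let $I(f,Q)$ be the mutual information of a finite channel $Q$ with input distribution $f$. It is continuous, concave in $f$ and convex in $Q$. The redundancy–capacity theorem states that $\max_fI(f,Q)=\min_\nu\max_k\mathrm{KL}(Q_k\|\nu)$ [Cover and Thomas 2006].

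**Lemma 4.8.** *Fix $\delta>0$ and an integer $d\ge1$. If there is an $\alpha$-sufficient catalog of size $r$, then*
$$R\big(\alpha e^{-3\delta}(1-e^{-d\delta})\big)\le\frac{\ln r}{K}+o(1)$$
*as $K\to\infty$, uniformly in $m\ge K$.*

*Proof.* Let $\mathcal P$ be the polytope of pairs $(Q,a)$ of $d\times d$ matrices such that each row $Q_k$ is a probability vector, $0\le a\le Q$, and
$$\sum_k\sum_{s\le t}a_k(s)\le t\quad\text{for all }t,\qquad\sum_ta_k(t)e^{-t\delta}\ge\alpha e^{-(k+2)\delta}\quad\text{for all }k. \tag{4}$$

*Step 1: points of $\mathcal P$ are plans.* Use row $k$ for the ranks in $[(k-1)\delta,k\delta)$. Take $\nu$ from the redundancy–capacity theorem, discarding unused blocks. For $u\ge d\delta$, set $Q_u=\nu$ and $a_u=0$. By (4), $L_t\le t\delta$, and $y(u)\ge\alpha e^{-3\delta}e^{-u}$ for $u<d\delta$. The next step shows that $\mathcal P$ is nonempty, so the minimax theorem gives
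$$R\big(\alpha e^{-3\delta}(1-e^{-d\delta})\big)\le\min_{\mathcal P}\max_fI(f,Q)=\max_f\min_{\mathcal P}I(f,Q). \tag{5}$$

*Step 2: the catalog gives points of $\mathcal P$.* Let $f_k=n_k/K$ for positive integers $n_1,\dots,n_d$ with sum $K$. Assign types $Z\in[d]^K$ to positions $1,\dots,K$, uniformly among assignments with these counts. Give each ad of type $k$ hazard $\delta/n_k$.

If the ads are sorted by type, type $k$ receives $e^{-(k-1)\delta}-e^{-k\delta}\ge\delta e^{-k\delta}$ expected clicks. Given $Z$, Lemma 3.2 supplies a random catalog order $\sigma$ and a random set of shown ads under which type $k$ receives at least $\alpha\delta e^{-k\delta}$.

Let $S_j$ be the total hazard shown up to and including position $j$. Put $h_j=\max(1,\lceil S_j/\delta\rceil)\in[d]$. For an independent uniform $J\in[K]$, define
$$Q_k(t)=\Pr[h_J=t\mid Z_J=k],\qquad a_k(t)=\Pr[h_J=t,\ J\text{ shown}\mid Z_J=k].$$
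The expected hazard of type $k$ shown in block $t$ is $\delta a_k(t)$. The first $t$ blocks always show hazard at most $t\delta$, which gives the first part of (4). An ad of hazard $\lambda\le\delta$ shown in block $t$ is clicked with probability at most $\lambda e^{-(t-2)\delta}$, which gives the second part.

*Step 3: these points carry little information.* The vector $h$ is determined by $\sigma$ and the block sizes. Its entropy is therefore at most $\ln r+d\ln(K+1)$. By the standard lower bound on a multinomial coefficient,
$$\begin{aligned}KH(f)-d\ln(K+1)\le H(Z)&\le H(h)+\sum_jH(Z_j\mid h_j)\\&\le\ln r+d\ln(K+1)+KH(Z_J\mid h_J).\end{aligned}$$
Hence $I(f,Q)\le(\ln r+2d\ln(K+1))/K$. The vectors $f$ of this form become dense in the simplex as $K\to\infty$. Uniform continuity of $I$ and (5) finish the proof. ∎

*Proof of Theorem 4.1.* For the upper bound, apply Lemma 4.6 to a plan whose ratio is slightly above $\alpha$ and whose rate is nearly optimal. For the lower bound, apply Lemma 4.8 with $\delta$ small and $d\delta$ large. Continuity of $R$ gives both claims. ∎

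The lower bound holds even if the click-through rates are known when the catalog is chosen. Its proof uses only the hazards $\delta/1,\dots,\delta/K$. One matrix can contain an advertiser for every pair of a position and such a hazard, and zero values switch off the unwanted advertisers.

## 5 A Threshold at 0.745

The Hill–Kertz constant is $\kappa=1/\beta$, where $\beta\approx1.341$ solves
$$\int_0^1\frac{dz}{z-z\ln z+\beta-1}=1 .$$

**Theorem 5.1.**

1. *For each $\alpha<\kappa$ there is a constant $C_\alpha$ such that $N_\alpha(m,K)\le C_\alpha\ln m$ for all $K\le m$. Also $R(\alpha)=0$ for $\alpha\le\kappa$.*
2. *For $\alpha\in(\kappa,1)$, we have $R(\alpha)\ge(\alpha-\kappa)^2/5$.*
3. *As $\alpha\downarrow\kappa$, we have $R(\alpha)=O((\alpha-\kappa)^2)$.*

The base plan and the test values below are the known extremal rule and instance of the i.i.d. problem, written in terms of ranks [Kertz 1986; Correa et al. 2021; A. Liu et al. 2021]. We need to measure how much a small positive rate improves on them.

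### 5.1 A Plan of Rate Zero

Let $z$ solve $z'=-(z-z\ln z+\beta-1)$ with $z(0)=1$. Then $z(1)=0$ and $\beta-1\le|z'|\le\beta$. The function $c=-\ln z$ increases from $0$ to $\infty$ and satisfies $z''=-cz'$.

The *base plan* is the continuous plan with $Q_u\equiv1$ and $a_u(t)=\mathbf 1[u\le c(t)]$. Its cumulative hazard $L_0$ has derivative $c$, so
$$e^{-L_0(t)}=\kappa|z'(t)|\in[1-\kappa,1],\qquad y(u)=\int_{\{t:\,z(t)\le e^{-u}\}}\kappa|z'(t)|\,dt=\kappa e^{-u}.$$
The base plan therefore has ratio $\kappa$ and rate zero. Lemmas 4.3, 4.4 and 4.7 prove part 1.

### 5.2 Lower Bound on the Rate

*Proof of part 2.* Put $w(t)=\int_t^1ds/|z'(s)|$ and $v(u)=w(c^{-1}(u))$. Both functions are decreasing, and
$$\kappa+\int_0^\infty(v(u)-w(t))^+du=\frac1{|z'(t)|}=-w'(t). \tag{6}$$
Indeed, both sides equal $\kappa$ at $t=0$ and have derivative $c/|z'|$. Letting $t\to1$ gives $\kappa+\int v=1/(\beta-1)$.

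For any continuous plan with $L(1)<\infty$, integrating the derivative of $e^{-L}w$ gives
$$w(0)=\int_0^1e^{-L}(-w'+wL')\,dt. \tag{7}$$
For the base plan, (6) turns the bracket into $\kappa+\int_0^{c(t)}v$. Thus $w(0)=\kappa V$, where $V=\kappa+\int ve^{-u}du$. Since $w(0)\ge1/\beta=\kappa$, we have $V\ge1$.

Now take a continuous plan with $L(1)<\infty$, ratio at least $\alpha$ and rate $\theta$. Define
$$v_\delta(u)=v(u)+\frac\kappa\delta\mathbf 1[u\le\delta],\qquad b_u(t)=(v(u)-w(t))^++\frac\kappa\delta\mathbf 1[u\le\delta].$$
Then $(v_\delta(u)-w)a_u\le b_uQ_u$ and $0\le b_u\le v_\delta(u)$. By (6), $\int b_u\,du=-w'$. So (7) yields
$$\int v_\delta y-\kappa V\le\iint e^{-L}b_u\,(Q_u-1)\,dt\,du\le\frac{\sqrt{\theta/2}}{\beta-1}.$$
The last step uses $\int v_\delta=1/(\beta-1)$ and Pinsker's inequality, $\int(Q_u-1)^+dt\le\sqrt{\theta/2}$.

By (1), the left side has lower limit at least $(\alpha-\kappa)V$ as $\delta\to0$. Hence $\theta\ge2(\beta-1)^2(\alpha-\kappa)^2\ge(\alpha-\kappa)^2/5$. ∎

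### 5.3 Upper Bound on the Rate

*Proof of part 3.* We move the best ranks slightly earlier and show a little more at the end. Choose disjoint closed intervals $J_1<J_2$ in $(0,1)$, of equal positive length, on which $c\ge4$. Let
$$\gamma=\int_{J_1}e^{-L_0}-\int_{J_2}e^{-L_0}>0.$$
Choose $\tau>0$ so small that $c<2$ on $[0,\tau]$ and $[1-\tau,1]$ lies after $J_2$. Since $c$ is integrable, we can also require $\tau^2<\gamma/3$ and $\int_{1-\tau}^1c<(1-\kappa)/e$.

For $\eta\in(0,1]$, set $Q_u=1+\eta\xi_u$ and $a_u=Q_u\mathbf 1[u\le c]$, where
$$\xi_u=\big(\mathbf 1_{[0,2)}(u)-\mathbf 1_{[2,4)}(u)\big)(\mathbf 1_{J_1}-\mathbf 1_{J_2})+\mathbf 1_{[2,3)}(u)\big(\mathbf 1_{[1-\tau,1]}-\mathbf 1_{[0,\tau]}\big).$$
Since $\int\xi_u=0$ and $|\xi_u|\le1$, the rate is at most $\sup_u\int Q_u(Q_u-1)\le\eta^2$. The cumulative hazard is unchanged before time $1-\tau$ and rises by at most $\eta\tau$ afterwards. There are three effects on $\int_0^Uy$.

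- The exchange between $J_1$ and $J_2$ adds $\eta\gamma\,(\min(U,4-U))^+$.
- The new displays after $1-\tau$ add a nonnegative amount, which is at least $\eta\tau(1-\kappa)/e$ if $U\ge3$.
- The old displays after $1-\tau$ lose at most $\eta\tau\int_{1-\tau}^1\min(U,c(t))\,dt$.

The net gain is at least $\eta U(\gamma/3-\tau^2)$ for $U\le3$. It is at least $\eta\tau\big((1-\kappa)/e-\int_{1-\tau}^1c\big)$ for $U\ge3$. Both bounds are at least $c_0\eta(1-e^{-U})$ for a constant $c_0>0$. Therefore $R(\kappa+c_0\eta)\le\eta^2$. ∎

## 6 Nearly Optimal Welfare

**Theorem 6.1.** *As $\varepsilon\to0$,*
$$R(1-\varepsilon)=\frac12\ln\frac{\pi}{4e\varepsilon}+o(1).$$

Both directions use one change of variable. The *angle* of a rank $u\in[0,\infty]$ is the $\phi\in[0,\pi/2]$ with $e^{-u}=\cos^2\phi$. Then
$$1-e^{-u}=\sin^2\phi,\qquad du=2\tan\phi\,d\phi,\qquad e^{-u}du=\sin2\phi\,d\phi .$$
Section 6.1 shows that a nearly optimal order must reveal the angle with small squared error. Section 6.2 matches this bound by sorting on a noisy angle.

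### 6.1 Lower Bound on the Rate

Take a plan of ratio at least $1-\varepsilon$. For rank $u$, draw its block $t$ and whether it is shown according to the plan. Let $S=L_t$ if it is shown and $S=\infty$ otherwise, so that $y(u)=\mathbb E_ue^{-S}$.

We use the values $v(u)=(e^u-1)^{-1/2}=\cot\phi$, for which $\int ve^{-u}du=\pi/2$. Put $A(s)=\int_s^\infty v(x)e^{-x}dx$ and
$$\Delta(u,s)=\int_u^s(v(u)-v(x))e^{-x}dx=v(u)(e^{-u}-e^{-s})-A(u)+A(s)\ \ge0.$$
The function $A$ is decreasing and integrable, so
$$\int\mathbb E_uA(S)\,du=\sum_t(L_t-L_{t-1})A(L_t)\le\int_0^\infty A .$$
Together with (1), this gives $\int\mathbb E_u\Delta(u,S)\,du\le\varepsilon\pi/2$.

Now draw a rank whose angle $\Phi$ is uniform on $(0,\pi/2)$, and let $\Psi$ be the angle of $S$. The last inequality becomes
$$\mathbb E\,D(\Phi,\Psi)\le\varepsilon,\qquad D(\phi,\psi)=\frac4{\cos\phi}\int_\phi^\psi\sin(\omega-\phi)\cos\omega\,d\omega. \tag{8}$$

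Let $G$ be the event that $\Phi\le\pi/2-\varepsilon^{1/8}$ and $|\Psi-\Phi|\le\varepsilon^{1/4}$. In this range $\cos\omega/\cos\phi=1+O(\varepsilon^{1/8})$, so $D=(2+o(1))(\psi-\phi)^2$ uniformly. Moreover, $D$ increases as $\psi$ moves away from $\phi$. For small $\varepsilon$, it follows that $D\ge\sqrt\varepsilon$ whenever the first condition of $G$ holds and the second fails. Thus (8) gives
$$\Pr[G^c]=O(\varepsilon^{1/8}),\qquad\mathbb E[(\Psi-\Phi)^2\mid G]\le(1+o(1))\,\varepsilon/2 .$$

On $G$ we have $\Psi<\pi/2$, so the rank is shown and $\Psi$ is a function of $t$. A variable with second moment at most $s^2$ has differential entropy at most $\frac12\ln(2\pi es^2)$. Writing $\mathrm{Ent}$ for differential entropy, we obtain
$$\mathrm{Ent}(\Phi\mid t,\mathbf 1_G)\le\frac{\Pr[G]}2\ln\big((1+o(1))\pi e\varepsilon\big)+\Pr[G^c]\ln\frac\pi2=\frac12\ln(\pi e\varepsilon)+o(1).$$
The rate is at least $\mathbb E\,\mathrm{KL}(Q_u\|\nu)\ge I(\Phi;t)$. Finally,
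$$I(\Phi;t)\ge\ln\frac\pi2-\mathrm{Ent}(\Phi\mid t,\mathbf 1_G)-H(\mathbf 1_G)\ge\frac12\ln\frac\pi{4e\varepsilon}-o(1).$$

### 6.2 Upper Bound on the Rate

Fix $\eta\in(0,1)$. Let $Z$ be a standard normal variable conditioned on $|Z|\le B$, with $B\ge1$ so large that $\mathrm{Ent}(Z)\ge\frac12\ln(2\pi e)-\eta$. Its variance is at most 1.

Put $\zeta=\eta/(40B)$. Let $F$ be the piecewise linear function on $[0,\pi/2]$ with $F(0)=0$, slope $10B$ within $2\zeta$ of either endpoint, and slope 1 elsewhere. Then $F(\pi/2)\le\pi/2+\eta$.

For small $s>0$, show every rank, placing angle $\phi$ at time $F(\phi)+sZ$. All times lie in an interval of length $\pi/2+2\eta$. Rescaling this interval to $[0,1]$ gives a continuous plan of rate at most
$$\ln(\pi/2+2\eta)-\tfrac12\ln(2\pi es^2)+\eta. \tag{9}$$

**Lemma 6.2.** *For all sufficiently small $s$, this plan has ratio at least $1-(2+\eta)s^2$.*

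*Proof.* Take a unit-intensity Poisson process of ranks, and give its points independent times according to the plan. Then $\int_0^Uy$ is the probability that some point of rank at most $U$ has no point before it in time.

Let $\phi$ be the angle of $U$. Call the point of smallest rank the *top point*. Its angle $\phi_1$ has density $\sin2\phi_1$. Let $\ell$ be the probability that $\phi_1\le\phi$ and some point of angle above $\phi$ precedes the top point. If $\phi_1\le\phi$ and no such point exists, the earliest point has rank at most $U$. Hence $\int_0^Uy\ge\sin^2\phi-\ell$.

With $Z'$ an independent copy of $Z$, a union bound gives
$$\ell\le\int_0^\phi\!\!\int_\phi^{\pi/2}2\sin2\phi_1\tan\phi_2\,\Pr\big[s(Z-Z')>F(\phi_2)-F(\phi_1)\big]\,d\phi_2\,d\phi_1. \tag{10}$$
Only pairs with $\phi_2-\phi_1\le2Bs$ contribute.

*Case 1: $\zeta\le\phi\le\pi/2-\zeta$.* As $s\to0$, the factor $2\sin2\phi_1\tan\phi_2$ equals $(4+o(1))\sin^2\phi$ uniformly. Since $F$ has slope at least 1, the remaining integral is at most
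$$\int_0^\infty\!\!\int_0^\infty\Pr[s(Z-Z')>a+b]\,da\,db=\frac{s^2}2\,\mathbb E\big[((Z-Z')^+)^2\big]\le\frac{s^2}2 .$$
Thus $\ell\le(2+o(1))s^2\sin^2\phi$.

In the other two cases, take $2Bs\le\zeta$. Contributing pairs then lie where $F$ has slope $10B$, so $\phi_2-\phi_1\le\delta:=s/5$.

*Case 2: $\phi<\zeta$.* By (10),
$$\ell\le\min(\phi^2,2\phi\delta)\cdot4\delta(\phi+\delta)\le16\delta^2\phi^2\le s^2\sin^2\phi .$$

*Case 3: $\omega:=\pi/2-\phi<\zeta$.* If $\omega\le2\delta$, then $\ell\le\Pr[\phi_1\ge\phi-\delta]=\cos^2(\phi-\delta)\le9\delta^2$. Otherwise the integrand in (10) is at most $4(\omega+\delta)/(\omega-\delta)\le12$, so $\ell\le12\delta^2$. In both situations $\ell\le s^2\sin^2\phi$. ∎

*Proof of Theorem 6.1.* Section 6.1 gives the lower bound. For the upper bound, set $s^2=\varepsilon/(2+\eta)$. By Lemma 6.2 and (9), $R(1-\varepsilon)\le\frac12\ln\frac\pi{4e\varepsilon}+O(\eta)$ for all small $\varepsilon$. Since $\eta$ was arbitrary, the theorem follows. ∎

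## A Missing Proof of Section 4.2

We use an almost $k$-wise independent family [Naor and Naor 1993]. Arsenis et al. [2021] used the case $k=2$ for single-threshold rules.

*Proof of Lemma 4.7.* Let $\nu_*=\min_t\nu(t)$ and $B=1+2\Lambda/\nu_*$. Call a function on $[T]^m$ *tame* if it has the form $\prod_j(1+\xi_j(h_j))$ with $\sum_j\|\xi_j\|_\infty\le B$.

Fix $\eta>0$. We first find a list $\mathcal H$ of $O(\ln m)$ vectors on which the average of every tame function is within $\eta$ of its mean under $\nu^m$. Choose $k$ with $\sum_{l>k}B^l/l!\le\eta/4$. There are at most $(mT+1)^k$ ways to prescribe the blocks of at most $k$ positions. By Hoeffding's inequality and a union bound, some sample of $O(\ln m)$ vectors from $\nu^m$ matches the probability of every such pattern to within $\eta e^{-B}T^{-k}/2$.

Expand a tame function as $\sum_{S}\prod_{j\in S}\xi_j(h_j)$. The terms with $|S|>k$ contribute error at most $\eta/2$ in total. Each other term contributes at most $\frac12\eta e^{-B}\prod_{j\in S}\|\xi_j\|_\infty$, and these errors sum to at most $\eta/2$. So the sample has the required property.

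Now fix a slate and use the notation of Lemma 4.5. Since $\theta=0$, every $\bar Q_j$ equals $\nu$. The bound $P_j\le(1+\lambda_j)\nu$ between probability vectors gives $|P_j(t)-\nu(t)|\le\lambda_j$. Hence the density $\rho(h)=P(h)/\nu^m(h)$ is tame. By (2),
$$\rho(h)g(h)=\sum_{j,t}\frac{v_jq_j(t)}{\nu(t)}\cdot\mathbf 1[h_j=t]\prod_{i\ne j}\frac{P_i(h_i)-q_i(h_i)\mathbf 1[h_i\le t]}{\nu(h_i)} .$$
Since $q_i\le\lambda_i$, this is a nonnegative combination of tame functions. Its coefficients sum to at most $\sum_jv_j\lambda_j/\nu_*\le e^\Lambda\,\mathrm{OPT}/\nu_*$.

Under $\nu^m$, the mean of $\rho$ is 1, and the mean of $\rho g$ is at least $\alpha\,\mathrm{OPT}$ by (3). For small $\eta$ we conclude that
$$\max_{h\in\mathcal H}W(\sigma_h)\ \ge\ \frac{\sum_{h\in\mathcal H}\rho(h)g(h)}{\sum_{h\in\mathcal H}\rho(h)}\ \ge\ \frac{\alpha-\eta e^\Lambda/\nu_*}{1+\eta}\,\mathrm{OPT}\ \ge\ (\alpha-\varepsilon)\,\mathrm{OPT}.$$
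The list $\mathcal H$ does not depend on the slate, so $\{\sigma_h:h\in\mathcal H\}$ is the required catalog. ∎
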